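# On Quadratic Total Convexity, Uniformly Convex Renorming and Cotype in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine the Banach spaces in which Alber's question on convex functions with a pointwise quadratic modulus of total convexity has a positive answer. Without semicontinuity, all spaces qualify. For lower semicontinuous functions with solid domain, exactly the spaces with an equivalent 2-uniformly convex norm qualify. Every other space carries a single probability measure for which every such function has modulus $o(t^2)$ at almost every interior point of its domain.

Two relaxations lead to a different invariant. A separable space has Rademacher cotype $q$ if and only if, for every probability measure, some Lipschitz convex function is totally convex of power $q$ in the mean. A separable space of nontrivial type has cotype 2 if and only if, for every nondegenerate centered Gaussian measure, some continuous convex function has a quadratic modulus almost everywhere. Finally, in any Banach space, the power $q+1$ is attained by a Lipschitz convex function at all points of a given densely and continuously embedded $q$-uniformly convex space. This power cannot be lowered in general.

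*Keywords:* Modulus of total convexity, uniformly convex renorming, cotype, Haar null set, Gaussian measure

*Mathematics Subject Classification:* Primary: 46B20, 52A41. Secondary: 46B09, 46N10

## 1. Introduction

This paper asks how large the modulus of total convexity $\nu_f(x,t)$ of a convex function can be in a given Banach space $X$. Lower estimates of this modulus enter the convergence analysis of Bregman-type algorithms. Butnariu, Iusem and Zălinescu [6, Subsection 3.6] record a question arising from their discussions with Yakov Alber: does an arbitrary Banach space carry a convex function $f$ such that, at each $x\in\operatorname{Int}(\operatorname{dom} f)\neq\emptyset$,

$$\nu_f(x,t)\ge c(x)\,t^2\quad\text{for all } t\in[0,1],\quad\text{with } c(x)>0\,? \tag{1}$$

They give a sufficient condition on the conjugate of $f$ and verify it in $\ell^p$ for $1<p\le2$. They also prove that a lower semicontinuous function with solid domain can be totally convex *uniformly* on bounded sets only if $X$ is reflexive [6, Corollary 4.3].

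Uniform estimates are now well understood. Pisier [15] characterized uniformly convex renormings of power type by martingale inequalities. Borwein, Guirao, Hájek and Vanderwerff [4] tied uniformly convex functions to such renormings, and the theory was developed further in [9] and [10]. If $f$ is continuous and (1) holds at every point, a routine Baire argument, of the kind used for the dual notion of Lipschitz smoothness (see [5], [8]), leads back to the uniform case. That argument gives no information about estimates which hold almost everywhere, on average, or only along a sequence of scales depending on $x$. We consider the following questions.

1) If $X$ has no suitable uniformly convex renorming, how small must $\nu_f(x,\cdot)$ be at most points?

2) In which spaces can a power estimate hold after averaging over $x$?

3) Which power can be obtained, in an arbitrary $X$, at the points of a dense subspace with a stronger uniformly convex norm?

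4) When can (1) hold almost everywhere for a prescribed Gaussian measure?

Section 2 deals with question 1). Theorem 2.4 gives upper bounds at almost every point for all lower semicontinuous functions at once. It settles Alber's question for these functions, even when (1) is required only along sequences of scales. In a nonsuperreflexive space it shows that the modulus is typically smaller than any prescribed gauge. Proposition 2.6 shows that semicontinuity cannot be dropped and that, in the quadratic statement, measure cannot be replaced by category.

Section 3 answers question 2) for separable spaces: the condition is Rademacher cotype, so reflexivity is no longer needed. Section 4 answers question 3), where exactly one power is lost in general. It also answers question 4) for separable spaces of nontrivial type and for separable $L^1$ spaces.

## 2. Total Convexity at Typical Points

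**2.1.** Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $B$, and $q\in[2,\infty)$. For a proper convex function $f:X\to(-\infty,+\infty]$ and $x\in\operatorname{Int}(\operatorname{dom}f)$, let $f^\circ(x,\cdot)$ be the one-sided directional derivative. As in [6], put

$$D_f(y,x)=f(y)-f(x)-f^\circ(x,y-x),\qquad \nu_f(x,t)=\inf_{\|y-x\|=t}D_f(y,x).$$

The quantity $D_f$ is nonnegative and additive in $f$, and $\nu_f(x,\cdot)$ is nondecreasing. Write

$$\Delta_f(x,h)=f(x+h)+f(x-h)-2f(x).$$

Since $f^\circ(x,h)+f^\circ(x,-h)\ge0$ and $f^\circ(x,h)\le2[f(x+h/2)-f(x)]$, we have

$$2\nu_f(x,\|h\|)\le D_f(x+h,x)+D_f(x-h,x)\le\Delta_f(x,h), \tag{2}$$

$$D_f(y,x)\ge f(x)+f(y)-2f\left(\tfrac{x+y}2\right). \tag{3}$$

A norm $|\cdot|$ is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $t^q$. In that case (see [4], [15]) there is $\alpha>0$ such that, for all $x,y$,

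$$|x|^q+|y|^q-2\left|\tfrac{x+y}2\right|^q\ge\alpha|x-y|^q. \tag{4}$$

Let $\mathcal L$ be the set of convex 1-Lipschitz functions $f:X\to\mathbb R$ with $f(0)=0$. It is convex, and compact for pointwise convergence. For $f\in\mathcal L$ and $h\neq0$ define the Borel function

$$\kappa_f(x,h)=\limsup_{t\searrow0}\frac{\Delta_f(x,th)}{t^2\|h\|^2}.$$

By (2),

$$2\limsup_{t\searrow0}\frac{\nu_f(x,t)}{t^2}\le\kappa_f(x,h)\quad\text{for every }h\ne0. \tag{5}$$

We shall use the following localization. A lower semicontinuous convex function is locally Lipschitz in the interior of its domain. Near each interior point it therefore agrees with a function $af+b$, where $f\in\mathcal L$ and $a>0$. Countably many such neighborhoods cover any separable subset of the interior. Hence, for a measure with separable support, the almost everywhere assertions below about $\nu_f(x,t)$ as $t\searrow0$ need only be proved for $f\in\mathcal L$.

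**2.2.** Both the measures of this section and the functions of the next come from a standard minimax alternative.

**Lemma.** *Let $(\Phi_i)_{i\in I}$ be continuous affine real functions on $\mathcal L$, and let $c\in\mathbb R$. Either some $f\in\mathcal L$ has $\Phi_i(f)\ge c$ for all $i$, or some finite convex combination satisfies $\sum p_i\Phi_i(f)<c$ for all $f\in\mathcal L$.*

**Proof.** If the first alternative fails, by compactness it fails for a finite set $J\subset I$. The compact convex set $\{(\Phi_i(f))_{i\in J}:f\in\mathcal L\}$ can then be strictly separated from $[c,\infty)^J$. The coefficients of the separating functional are nonnegative and can be normalized to have sum one. □

**2.3.** The passage from functions to norms is known (compare [4]). We include the short argument in the form needed here.

**Lemma.** *Let $f\in\mathcal L$ and $a,r>0$. If $\Delta_f(x,h)\ge a\|h\|^q$ whenever $x\pm h\in rB$, then $X$ has an equivalent $q$-uniformly convex norm.*

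**Proof.** The function $w(x)=\frac12[f(x)+f(-x)]+\|x\|$ is even, convex and 2-Lipschitz, and $\|x\|\le w(x)\le2\|x\|$. Thus $C=\{w\le r\}\subset rB$ is the unit ball of an equivalent norm $|\cdot|$.

If $x\pm h\in C$, then $w(x)\le r-a\|h\|^q/2$. Hence $(1+\delta)x\in C$ for $\delta=a\|h\|^q/(4r)$, so $|x|\le1-\delta/(1+\delta)$. Since $\delta\le ar^{q-1}/4$, the assertion follows. □

**2.4.** In the next theorem the measure is chosen before the function.

**Theorem.** *In each of the following cases there is a compactly supported Borel probability measure $\mu$ on $X$ such that, for every proper lower semicontinuous convex function $f$, the stated relation holds at $\mu$-almost every $x\in\operatorname{Int}(\operatorname{dom}f)$.*

(i) *If $X$ has no equivalent 2-uniformly convex norm:*
$$\lim_{t\searrow0}\nu_f(x,t)/t^2=0.$$

(ii) *If $X$ has no equivalent $q$-uniformly convex norm:*
$$\liminf_{t\searrow0}\nu_f(x,t)/t^q=0.$$

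(iii) *If $X$ is not superreflexive and $\psi:(0,\infty)\to(0,\infty)$ is a given nondecreasing function:*
$$\lim_{t\searrow0}\nu_f(x,t)/\psi(t)=0.$$

**Proof.** By localization, let $f\in\mathcal L$. Each measure will be an infinite convolution, as is usual in the theory of Haar null sets [7]. It will be the law of a continuous random vector on a countable product of finite sets and compact intervals, so its support is compact. An event of probability one contains a $\sigma$-compact event of probability one, whose image is Borel. It is therefore enough to prove the relations almost surely for the random vector.

We begin with (ii). For $n\ge1$, apply Lemma 2.2 with $c=2^{-n}$ to the functions

$$f\mapsto\Delta_f(x,h)/\|h\|^q,\qquad h\ne0,\quad x\pm h\in2^{-n}B.$$

Lemma 2.3 excludes the first alternative. The second gives a finitely valued random pair $(\xi_n,h_n)$, with $h_n\neq 0$ and $\xi_n\pm h_n\in2^{-n}B$, such that

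$$\mathbb E\,\frac{\Delta_f(z+\xi_n,h_n)}{\|h_n\|^q}\le2^{-n}\qquad(f\in\mathcal L,\ z\in X). \tag{6}$$

The vector $z$ is allowed because $f(z+\cdot)-f(z)\in\mathcal L$.

Take these pairs independent and put $\xi=\sum_n\xi_n$. Conditioning on all pairs except the $n$-th and using (6), we obtain

$$\mathbb E\sum_n\Delta_f(\xi,h_n)/\|h_n\|^q\le1.$$

The terms of the series tend to zero almost surely. Since $\|h_n\|\le2^{-n}$, inequality (2) proves (ii).

For (i), take the same pairs with $q=2$. Let $s_n$ be further independent variables with density $1-|s|$ on $[-1,1]$, and put $\eta=\sum_n(\xi_n+s_nh_n)$.

A convex function $\varphi$ on $\mathbb R$ has a second order expansion almost everywhere. Its pointwise second derivative $\varphi''$ is the density of the absolutely continuous part of the positive measure $d\varphi'$. Consequently,

$$\int_{-1}^1(1-|s|)\varphi''(s)\,ds\le\int_{-1}^1(1-|s|)\,d\varphi'(s)=\varphi(1)+\varphi(-1)-2\varphi(0).$$

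Apply this to $\varphi(s)=f(z+\xi_n+sh_n)$, where $z$ is the sum of the other terms of $\eta$. Together with (6), it gives $\mathbb E\,\kappa_f(\eta,h_n)\le2^{-n}$. Hence $\inf_n\kappa_f(\eta,h_n)=0$ almost surely, and (5) proves (i).

For (iii) we use James's finite tree property [11]. If $X$ is not superreflexive, there is $\theta>0$ such that $B$ contains dyadic trees of every height $N$ in which each nonterminal node $x$ has two successors $x\pm h$ with $\|h\|\ge\theta$.

Scale such a tree by $2^{-n}$, and let $M_0,\dots,M_N$ be a uniformly random branch. Choose $k$ independently and uniformly in $\{0,\dots,N-1\}$, and put $\xi_n=M_k$ and $h_n=M_{k+1}-M_k$. For $N$ large enough, telescoping gives, for all $f\in\mathcal L$ and $z\in X$,

$$\mathbb E\,\Delta_f(z+\xi_n,h_n)=\frac2N\,\mathbb E\,[f(z+M_N)-f(z+M_0)]\le\frac4N\le2^{-n}\psi(\theta2^{-n-1}).$$

Take the pairs independent and set $\xi=\sum\xi_n$. As before, (2) and the monotonicity of $\nu_f(\xi,\cdot)$ imply

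$$\nu_f(\xi,\theta2^{-n})/\psi(\theta2^{-n-1})\to0\quad\text{almost surely}.$$

This ratio bounds $\nu_f(\xi,t)/\psi(t)$ for $\theta2^{-n-1}\le t\le\theta2^{-n}$. □

**2.5.** The theorem applies to all translates of $f$. Therefore $\mu$ vanishes on every translate of the set of interior points where the relevant relation fails. That set has empty interior and, for separable $X$, is Haar null in the sense of [7].

In particular, (iii) strengthens [6, Corollary 4.3]. If $f$ is lower semicontinuous and $\limsup_{t\searrow0}\nu_f(x,t)/\psi(t)>0$ on a nonempty open subset of its domain, then $X$ is superreflexive. Part (i) answers Alber's question for lower semicontinuous functions.

**Corollary.** *The following conditions are equivalent:*

(a) *$X$ has an equivalent 2-uniformly convex norm;*

(b) *some continuous convex $f:X\to\mathbb R$ has $\nu_f(x,t)\ge t^2$ for all $x\in X$ and $t\ge0$;*

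(c) *some lower semicontinuous convex function with solid domain satisfies (1) at every interior point of its domain;*

(d) *some lower semicontinuous convex function has $\limsup_{t\searrow0}\nu_f(x,t)/t^2>0$ at every point of a nonempty open subset of its domain.*

**Proof.** Under (a), a multiple of the square of the new norm satisfies (b), by (3) and (4). Clearly (b) implies (c), and (c) implies (d). Theorem 2.4(i) and the preceding observation show that (d) implies (a). □

For infinite dimensional $L^p$ spaces, (a) holds exactly when $1<p\le2$. Thus no choice of a lower semicontinuous function with solid domain enlarges the range of exponents in [6, Corollary 3.7].

**2.6.** In [6], convex functions are not assumed lower semicontinuous unless this is stated. Without that assumption the answer is reversed. The second part of the next result shows that Theorem 2.4(i) has no analogue for Baire category.

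**Proposition.** (i) *Every Banach space carries a finite convex function, possibly discontinuous, which satisfies (1) at every point.*

(ii) *Every separable Banach space carries a continuous convex function with $\limsup_{t\searrow0}\nu_f(x,t)/t^2=\infty$ on a residual set.*

**Proof.** (i) Fix a normalized Hamel basis. Let $|x|_1$ and $|x|_2$ be the $\ell^1$ and $\ell^2$ norms of the coefficients of $x$, so that $\|x\|\le|x|_1$. For $f=|\cdot|_1^2+|\cdot|_2^2$, inequality (3) gives

$$D_f(x+h,x)\ge\tfrac12\big(|x+h|_1-|x|_1\big)^2+\tfrac12|h|_2^2.$$

Let $A$ be a set of $k\ge1$ indices containing the support of $x$, and let $h_A$ be the part of $h$ supported on $A$. If $|h_A|_1\le|h|_1/4$, then $|x+h|_1-|x|_1\ge|h|_1/2$. Otherwise $|h|_2^2\ge|h|_1^2/(16k)$. It follows that $\nu_f(x,t)\ge t^2/(32k)$.

(ii) Let $(z_n)$ be dense in $X$ and put

$$f(x)=\sum_n c_n\|x-z_n\|^{3/2},\qquad c_n=2^{-n}(1+\|z_n\|)^{-2}.$$

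Let $m(x,t)$ be the infimum of the right side of (3) over $\|y-x\|=t$. It is continuous in $x$, because $f$ is Lipschitz on bounded sets. Also $m(z_n,t)\ge c_n(1-2^{-1/2})t^{3/2}$. Hence each set

$$\{x:m(x,t)>kt^2\text{ for some }t\in(0,1/k)\}$$

is open and dense. Intersect these sets over $k$ and use $\nu_f\ge m$. □

## 3. Total Convexity in the Mean

**3.1.** In the proof of Theorem 2.4, the direction in which $f$ is nearly flat depends on the point. We now fix the direction first and then average over the point.

Let $\varepsilon_i$ be independent random signs. Recall that $X$ has *cotype $q$* if there is $C$ such that, for all finite families,

$$\Big(\sum\|h_i\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum\varepsilon_ih_i\Big\|. \tag{7}$$

We need a known consequence of the results of Maurey and Pisier [14].

**Lemma.** *Let $\pi_i$ be independent copies of a symmetric real random variable with finite moments of all orders. If $X$ does not have cotype $q$, then for each $n$ there are finitely many nonzero $h_i\in X$ with $\sum\|h_i\|^q=1$ and $\mathbb E\|\sum\pi_ih_i\|\le2^{-n}$.*

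**Proof.** If $X$ has some finite cotype, then $\mathbb E\|\sum\pi_ih_i\|\le C'\,\mathbb E\|\sum\varepsilon_ih_i\|$ with $C'$ independent of the family [13, Proposition 9.14]. The claim then follows from the failure of (7).

Otherwise $X$ contains the spaces $\ell^\infty_N$ with uniformly bounded distortion [14]. We use suitable multiples of their unit vectors, noting that $\mathbb E\max_{i\le N}|\pi_i|\le(N\,\mathbb E|\pi_1|^{2q})^{1/(2q)}=o(N^{1/q})$. □

**3.2.** A Gaussian measure is *nondegenerate* if its support is the whole space. On a separable Banach space, a locally Lipschitz real function is Gâteaux differentiable almost everywhere for every such measure [3, Chapter 6].

The Poisson estimate in the next proof is a form of the relation between cotype and Lévy measures studied in [1]. Lemma 2.2 converts it into a single convex function.

**Theorem.** *A separable Banach space $X$ has cotype $q$ if and only if, for every Borel probability measure $\mu$ on $X$, there are a Lipschitz convex function $f:X\to\mathbb R$ and $c>0$ such that*

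$$\int D_f(x+h,x)\,d\mu(x)\ge c\|h\|^q\qquad(\|h\|\le1). \tag{8}$$

*In that case $f$ can be chosen Gâteaux differentiable everywhere.*

**Proof.** Suppose (7) holds. Since $D_f\ge0$, we may replace $\mu$ by its normalized restriction to a ball of positive measure. Fix a nondegenerate Gaussian measure $\rho$ and put

$$\sigma=\mu*\rho,\qquad m=\int\|x\|\,d\sigma(x),\qquad Su(y)=\int u(x+y)\,d\sigma(x)\quad(u\in\mathcal L).$$

By dominated convergence, $Su$ is Gâteaux differentiable everywhere. For $0<\|h\|\le1$ define

$$\Phi_h(u)=D_{Su}(h,0)/\|h\|^q.$$

These functions are affine on $\mathcal L$. They are also continuous. Indeed, $\mathcal L$ is metrizable, and $u_k\to u$ implies $Su_k\to Su$ pointwise. On a line, pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of the derivatives.

Choose $T\ge4$ with $T^{1/q}\ge4C(2m+1)$. We show that the second alternative of Lemma 2.2 fails for $c=1/T$.

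Given a finite convex combination $\sum p_i\Phi_{h_i}$, let $P_i$ be independent Poisson processes of rates $\lambda_i=p_i/\|h_i\|^q$, and put

$$Z_s=\sum_i(P_i(s)-\lambda_is)h_i.$$

Let $Z'$ be an independent copy, built from processes $P_i'$. Conditionally on the numbers $n_i=P_i(T)+P_i'(T)$, the vector $Z_T-Z_T'$ is a sum with independent random signs in which $h_i$ occurs $n_i$ times.

The variable $W=\sum n_i\|h_i\|^q$ has mean $2T$ and variance $2T\sum p_i\|h_i\|^q\le2T$. By Chebyshev's inequality, $W\ge T$ with probability at least $1/2$. Therefore

$$\mathbb E\|Z_T\|\ge\tfrac12\mathbb E\|Z_T-Z_T'\|\ge\frac{\mathbb E\,W^{1/q}}{2C}\ge\frac{T^{1/q}}{4C}\ge2m+1. \tag{9}$$

Define $u\in\mathcal L$ by

$$u(x)=\frac1T\int_0^T\mathbb E\big(\|x+Z_s\|-\|Z_s\|\big)\,ds,$$

and let $U=S(\|\cdot\|)$. On the span of the $h_i$, the function $U$ is convex and differentiable, hence $C^1$, and its gradient is bounded. The generator of $Z$, applied to $U$ at $y$, equals $\sum\lambda_iD_U(y+h_i,y)$. Dynkin's formula gives

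$$\sum p_i\Phi_{h_i}(u)=\frac1T\int_0^T\mathbb E\sum_i\lambda_iD_U(Z_s+h_i,Z_s)\,ds=\frac{\mathbb E\,U(Z_T)-U(0)}T\ge\frac1T.$$

The last step uses (9), $U(y)\ge\|y\|-m$ and $U(0)=m$.

Lemma 2.2 now yields $u_0\in\mathcal L$ with $\Phi_h(u_0)\ge1/T$ for all $0<\|h\|\le1$. The function $f=\int u_0(\cdot+z)\,d\rho(z)$ is convex, Lipschitz and Gâteaux differentiable. For this $f$, the left side of (8) equals $D_{Su_0}(h,0)$, so (8) holds.

Conversely, suppose $X$ does not have cotype $q$. Let $P_i,P_i'$ be independent Poisson processes of rate one. For each $n$, choose $h_i$ by Lemma 3.1 with $\pi_i=P_i(1)-P_i'(1)$. Put

$$Z_s=\sum_i(P_i(s)-P_i'(s))h_i,\qquad \xi_n=Z_\tau,$$

where $\tau$ is independent and uniform on $[0,1]$. Since $Z$ is a martingale, $\mathbb E\|\xi_n\|\le\mathbb E\|Z_1\|\le2^{-n}$. For an $L$-Lipschitz convex $f$ and any $z\in X$, Dynkin's formula gives

$$\sum_i\mathbb E\,\Delta_f(z+\xi_n,h_i)=\mathbb Ef(z+Z_1)-f(z)\le2^{-n}L.$$

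Take the $\xi_n$ independent and let $\mu$ be the law of $\sum\xi_n$. For the $n$-th family we obtain $\sum_i\int\Delta_f(x,h_i)\,d\mu(x)\le2^{-n}L$. By (2), inequality (8) would force $c\le2^{-n}L$ for every $n$, which is impossible. □

For example, $\ell^1$ has cotype 2. For the measure of Theorem 2.4(i), it therefore carries a Lipschitz convex function satisfying (8) with $q=2$, although $\nu_f(x,t)=o(t^2)$ almost everywhere.

## 4. Total Convexity on Dense Subspaces and at Gaussian Points

**4.1.** It is shown in [6, Subsection 2.5] that total convexity may be lost on passing to a dense subspace with a stronger norm. We go in the opposite direction, from the subspace to $X$. In this section $(Y,|\cdot|)$ is a Banach space densely and continuously embedded in $X$. All moduli $\nu_f$ refer to the norm of $X$ and to all directions in $X$.

**Lemma.** *Let $p\ge1$ and let $w:Y\to\mathbb R$ be convex. Suppose that on each ball $K_R=\{x\in Y:|x|\le R\}$ the function $w$ is Lipschitz for $\|\cdot\|$ and satisfies*

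$$w(x)+w(y)-2w\left(\tfrac{x+y}2\right)\ge a_R\|x-y\|^p$$

*with $a_R>0$. Then there is a Lipschitz convex $f:X\to\mathbb R$ such that $\nu_f(x,t)\ge c(x)t^p$, with $c(x)>0$, for all $x\in Y$ and $t\in[0,1]$.*

**Proof.** Let $L_R>0$ be a Lipschitz constant of $w$ on $K_R$. On $X$ define

$$w_R(y)=\inf_{z\in K_R}\{w(z)+L_R\|y-z\|\},\qquad d_R(y)=\inf_{z\in K_R}\|y-z\|,$$

and put $f_R=w_R+3L_Rd_R$. The function $w_R$ is a convex $L_R$-Lipschitz extension of $w|_{K_R}$.

Let $|x|<R$. The continuous function $d_R^\circ(x,\cdot)$ vanishes on $Y$, and hence on $X$. Thus $D_{d_R}(y,x)=d_R(y)$. The function $D_{w_R}(\cdot,x)$ is $2L_R$-Lipschitz, so (3) gives

$$D_{w_R}(y,x)\ge a_R\|z-x\|^p-2L_R\|y-z\|\qquad(z\in K_R).$$

For $\|y-x\|=t\le1$, let $\|y-z\|$ tend to $d_R(y)$. We obtain

$$D_{f_R}(y,x)\ge a_R\big(t-d_R(y)\big)^p+L_Rd_R(y)\ge\min\{2^{-p}a_R,L_R/2\}\,t^p.$$

Take $f=\sum_{R=1}^\infty2^{-R}L_R^{-1}(f_R-f_R(0))$. □

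**4.2.** Uniform convexity of a single endpoint space is known to pass to real interpolation spaces [2]. Qualitative results on uniformly convex functions on subsets of arbitrary spaces can be found in [10]. The function below is an integrated approximation functional of interpolation theory. Its Lipschitz property produces the exact exponent.

**Theorem.** (i) *If the norm of $Y$ is $q$-uniformly convex, there is a Lipschitz convex $f:X\to\mathbb R$ such that $\nu_f(x,t)\ge c(x)t^{q+1}$, with $c(x)>0$, for all $x\in Y$ and $t\in[0,1]$.*

(ii) *For every continuous convex $f:c_0\to\mathbb R$ there is $x\in\ell^q$ at which no estimate $\nu_f(x,t)\ge ct^p$, with $c>0$ and $0<p<q+1$, holds on $[0,1]$.*

**Proof.** (i) We may assume $\|\cdot\|\le|\cdot|$ on $Y$. For $x\in Y$ put

$$e(x,\tau)=\inf\{|z|^q:z\in Y,\ \|x-z\|\le\tau\},\qquad w(x)=\int_0^\infty e(x,\tau)\,d\tau.$$

The function $e$ is convex in $x$, nonincreasing in $\tau$, at most $|x|^q$, and zero for $\tau\ge\|x\|$. Thus $w$ is finite and convex.

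Let $x,y\in Y$ and $t=\|x-y\|$. From $e(y,\tau+t)\le e(x,\tau)$ we get $w(y)\le w(x)+t|y|^q$. Hence $w$ is $R^q$-Lipschitz on $K_R$ for $\|\cdot\|$.

If $\tau\le t/4$ and $z,z'$ are admissible for $x,y$, then $|z-z'|\ge t/2$, and $(z+z')/2$ is admissible for $(x+y)/2$. By (4),

$$e(x,\tau)+e(y,\tau)-2e\left(\tfrac{x+y}2,\tau\right)\ge\alpha(t/2)^q.$$

For other $\tau$ the left side is nonnegative. Integrating, we see that Lemma 4.1 applies with $p=q+1$ and $a_R=2^{-q-2}\alpha$.

(ii) Suppose otherwise. By (2), the space $\ell^q$ is the union of its closed subsets

$$A_k=\{x\in\ell^q:\Delta_f(x,h)\ge k^{-1}\|h\|^{q+1-1/k}\text{ for all }h\in B\},\qquad k\geq1.$$

One of them contains an $\ell^q$-ball of some center $x_0$ and radius $r>0$. Let $f$ be $L$-Lipschitz near $x_0$ in $c_0$, and let $(e_i)$ be the unit vector basis.

For small $t$ put $N=\lfloor(r/t)^q\rfloor$. The walk $x_j=x_0+t\sum_{i\le j}\varepsilon_ie_i$, $j\le N$, stays in $A_k$, while $\|x_N-x_0\|=t$. Hence

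$$\frac N{2k}\,t^{q+1-1/k}\le\mathbb Ef(x_N)-f(x_0)\le Lt.$$

This is impossible as $t\searrow0$. □

In particular, on a densely embedded Hilbert space a cubic estimate is always available, and for $\ell^2\subset c_0$ no smaller power is.

**4.3.** Our last result concerns the possibility of choosing a Gaussian measure in Theorem 2.4(i). Let $g_i$ be independent standard normal variables. We use two classical theorems.

- If $X$ has nontrivial type, that is, type $p>1$, then Pisier's $K$-convexity theorem [16] gives a constant $K$ such that, for all finite families in $X^*$,
$$\Big(\mathbb E\Big\|\sum g_ix_i^*\Big\|^2\Big)^{1/2}\le K\sup\Big\{\sum\langle x_i^*,y_i\rangle:\ y_i\in X,\ \mathbb E\Big\|\sum g_iy_i\Big\|^2\le1\Big\}. \tag{10}$$
- In a Banach space not containing $c_0$, a Gaussian series whose partial sums are bounded in $L^2$ converges almost surely (Hoffmann-Jørgensen and Kwapień; see [13, Chapter 9]).

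**Theorem.** *Let $X$ be separable.*

(i) *If $X$ does not have cotype 2, there is a nondegenerate centered Gaussian measure $\gamma$ such that every proper lower semicontinuous convex $f$ has $\nu_f(x,t)=o(t^2)$, as $t\searrow0$, at $\gamma$-almost every interior point of its domain.*

(ii) *Suppose that $X$ has cotype 2 and nontrivial type, or that $X$ is the $L^1$ space of a $\sigma$-finite measure. Then, for every nondegenerate centered Gaussian measure $\gamma$, some continuous convex $f:X\to\mathbb R$ satisfies (1) at $\gamma$-almost every point.*

**Proof.** (i) Apply Lemma 3.1 with $q=2$ and $\pi_i=g_i$. Add to the $n$-th family one vector of norm $2^{-n}$, so that the added vectors span a dense subspace. Concatenating the families gives a series $G=\sum g_ih_i$ which converges in mean. Its law $\gamma$ is nondegenerate, and $\sum\|h_i\|^2=\infty$.

By localization, let $f\in\mathcal L$. For a convex Lipschitz $\varphi$ on $\mathbb R$, integration by parts gives $\mathbb E\varphi''(g_1)\le\mathbb E\,g_1\varphi'(g_1)$. Applying this in each variable, we find

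$$\sum_{i\le N}\|h_i\|^2\,\mathbb E\,\kappa_f(G,h_i)\le\mathbb E\Big\langle f'(G),\sum_{i\le N}g_ih_i\Big\rangle\le\mathbb E\|G\|.$$

Hence $\inf_i\kappa_f(G,h_i)=0$ almost surely, and (5) applies.

(ii) Represent $\gamma$ as the law of a series $G=\sum g_ix_i$ converging almost surely and in mean square.

*Case 1: $X$ has cotype 2 and nontrivial type.* Let $u$ be an $L$-Lipschitz, Gâteaux differentiable convex function satisfying (8) with $\mu=\gamma$ and $q=2$. Put $F(h)=\mathbb E\,u(G+h)$, so that $D_F(h,0)\ge c\|h\|^2$ on $B$. Define $x_i^*\in X^*$ by

$$\langle x_i^*,h\rangle=\mathbb E\,g_i\langle u'(G),h\rangle.$$

Shifting finitely many $g_i$ by $a_i$ multiplies their density by $\exp(\sum a_ig_i-\frac12\sum a_i^2)$. It follows that $a\mapsto F(\sum a_ix_i)$ is smooth, with $j$-th partial derivative

$$\mathbb E\Big[\langle u'(G),x_j\rangle\exp\Big(\sum a_ig_i-\tfrac12\sum a_i^2\Big)\Big].$$

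Its Hessian at zero is therefore $(\langle x_i^*,x_j\rangle)$.

Let $\Lambda$ be the closed span of the pairs $(x_i,x_i^*)$ in $X\times X^*$. The symmetry of the Hessian and the lower bound for $D_F$ give

$$\langle x^*,y\rangle=\langle y^*,x\rangle,\qquad\langle x^*,x\rangle\ge2c\|x\|^2 \tag{11}$$

for all $(x,x^*),(y,y^*)\in\Lambda$.

For any finite family $(y_i)$ in $X$,

$$\sum\langle x_i^*,y_i\rangle=\mathbb E\Big\langle u'(G),\sum g_iy_i\Big\rangle\le L\,\mathbb E\Big\|\sum g_iy_i\Big\|.$$

By (10), the partial sums of $\sum g_ix_i^*$ are bounded in $L^2$. The dual of a space of nontrivial type has finite cotype, so it does not contain $c_0$. The series therefore converges almost surely to some $G^*$, and $(G,G^*)\in\Lambda$.

For integers $R\ge1$, let $\Lambda_R$ be the set of pairs in $\Lambda$ with $\|x\|,\|x^*\|\le R$, and put

$$f_R(y)=\sup_{(x,x^*)\in\Lambda_R}\big\{\langle x^*,y\rangle-\tfrac12\langle x^*,x\rangle+c\|y-x\|^2\big\}.$$

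This function is convex, and $0\le f_R(y)\le R\|y\|+c(\|y\|+R)^2$. If $(y,y^*)\in\Lambda_R$, then by (11) the expression in braces is at most

$$\langle x^*,y\rangle-\tfrac12\langle x^*,x\rangle+\tfrac12\langle y^*-x^*,y-x\rangle=\tfrac12\langle y^*,y\rangle,$$

with equality at $(x,x^*)=(y,y^*)$. So $f_R(y)=\frac12\langle y^*,y\rangle$ for these pairs. Consequently,

$$f_R(y)\ge f_R(x)+\langle x^*,y-x\rangle+c\|y-x\|^2\qquad(y\in X,\ (x,x^*)\in\Lambda_R).$$

If $f_R$ is Gâteaux differentiable at such an $x$, then $x^*=f_R'(x)$ and $\nu_{f_R}(x,t)\ge ct^2$. Almost surely, all the $f_R$ are Gâteaux differentiable at $G$, and $(G,G^*)$ lies in some $\Lambda_R$. The convex function $f=\sum2^{-R}f_R$ is bounded on bounded sets, hence continuous, and has the required property.

*Case 2: $X=L^1$.* Put $b=(\sum x_i^2)^{1/2}$. Then $\int b=\sqrt{\pi/2}\;\mathbb E\|G\|<\infty$, and $b>0$ almost everywhere by nondegeneracy.

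The Hilbert space $Y$ with norm $|x|^2=\int x^2/b$ is densely and continuously embedded in $X$. Fatou's lemma gives $\mathbb E|G|^2\le\int b$, so $\gamma(Y)=1$.

Let $\varphi(s)=\int_0^s\arctan\tau\,d\tau$ and $w(x)=\int b\,\varphi(x/b)$. The function $w$ is convex and $(\pi/2)$-Lipschitz on $X$. Since $\varphi''(s)=1/(1+s^2)$, the Cauchy–Schwarz inequality gives, for $x,y\in K_R$,

$$w(x)+w(y)-2w\left(\tfrac{x+y}2\right)\ge\frac14\int\frac{(x-y)^2}{b+(x^2+y^2)/b}\ge\frac{\|x-y\|^2}{4\left(\int b+2R^2\right)}.$$

Lemma 4.1 with $p=2$ completes the proof. □

**4.4.** Both cases of Theorem 4.3(ii) include nonreflexive spaces. For the first case, take a separable nonreflexive subspace of the dual of James's nonreflexive space of type 2 [12]. In such a space, as in $\ell^1$, the set where a continuous convex function satisfies (1) is always Haar null. Nevertheless, it can have full measure for any prescribed nondegenerate centered Gaussian measure. We do not know whether Theorem 4.3(ii) holds in every separable space of cotype 2.

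## References

[1] A. Araujo, E. Giné: Type, cotype and Lévy measures in Banach spaces, Annals of Probability 6 (1978) 637–643.

[2] B. Beauzamy: Espaces d'Interpolation Réels: Topologie et Géométrie, Lecture Notes in Mathematics 666, Springer, Berlin (1978).

[3] Y. Benyamini, J. Lindenstrauss: Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, Providence (2000).

[4] J. Borwein, A. J. Guirao, P. Hájek, J. Vanderwerff: Uniformly convex functions on Banach spaces, Proceedings of the American Mathematical Society 137 (2009) 1081–1091.

[5] J. M. Borwein, D. Noll: Second order differentiability of convex functions in Banach spaces, Transactions of the American Mathematical Society 342 (1994) 43–82.

[6] D. Butnariu, A. N. Iusem, C. Zălinescu: On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces, Journal of Convex Analysis 10 (2003) 35–61.

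[7] J. P. R. Christensen: On sets of Haar measure zero in abelian Polish groups, Israel Journal of Mathematics 13 (1972) 255–260.

[8] M. Fabian: Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, Proceedings of the London Mathematical Society 51 (1985) 113–126.

[9] L. C. García-Lirola, M. Raja: Uniformly convex renormings and generalized cotypes, arXiv:1911.05657.

[10] G. Grelier, M. Raja: On uniformly convex functions, arXiv:2102.03086.

[11] R. C. James: Some self-dual properties of normed linear spaces, Annals of Mathematics Studies 69 (1972) 159–175.

[12] R. C. James: Nonreflexive spaces of type 2, Israel Journal of Mathematics 30 (1978) 1–13.

[13] M. Ledoux, M. Talagrand: Probability in Banach Spaces, Springer, Berlin (1991).

[14] B. Maurey, G. Pisier: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Mathematica 58 (1976) 45–90.

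[15] G. Pisier: Martingales with values in uniformly convex spaces, Israel Journal of Mathematics 20 (1975) 326–350.

[16] G. Pisier: Holomorphic semi-groups and the geometry of Banach spaces, Annals of Mathematics 115 (1982) 375–392.
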